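# How Much Doubt about Rationality Can a Game Tolerate?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents may know exactly which game they are playing and still disagree about who is playing it rationally. Networks of Influence Diagrams (NIDs) describe such situations. This paper asks for which games they can be solved.

Fix a finite simultaneous-move game $G$ with rational utilities, in which no two actions of an agent always give her the same utility. Consider the NIDs whose blocks all describe $G$, and in which every agent assigns probability at most $\varepsilon$ to an opponent being irrational. Beliefs may conflict, form cycles and be correlated across opponents. We show that $G$ has a sharp threshold $\tau(G)$, computable in polynomial time. If $0<\varepsilon\le\tau(G)$, every such NID has an equilibrium with pure best responses, and one can be found in polynomial time. If $\varepsilon>\tau(G)$, such equilibria can fail to exist, and finding a well-supported approximate equilibrium is PPAD-complete at an accuracy that depends only on $G$ and $\varepsilon$. The threshold is zero whenever $G$ has no pure Nash equilibrium. The algorithm also covers games whose best responses are not monotone in any lattice order.

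**Categories and Subject Descriptors:** I.2 [Computing Methodologies]: Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Game theory, Opponent modeling, Equilibrium computation

## 1. INTRODUCTION

A simple game can support complicated reasoning. A baseball manager deciding whether to steal a base knows his options and those of his opponent. He may not know whether she is optimizing or following an expert, what she suspects about him, or what she thinks he suspects about her.

Gal and Pfeffer [6] developed *Networks of Influence Diagrams* to express this reasoning. A NID links mental models, called blocks, and lets agents be uncertain about which block is used for each decision. Decisions may be made by automata, beliefs may be cyclic, and no common prior is required. Their general solution methods guess supports or solve a multi-agent influence diagram [6, 7], and carry no polynomial time guarantee.

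In their baseball and rock-paper-scissors examples the game is tiny, and the interest lies in the beliefs. This suggests fixing the game and taking only the network as input. *Which games remain solvable however the agents reason about each other's rationality, and how much doubt can a game withstand before it becomes hard?*

We answer this for every finite game without duplicate actions and every level of doubt. Section 2 describes the model. Section 3 defines the *tolerance* of a game, using a graph that records which changes of best response can set off which others, and states the main theorem. Up to the tolerance, pure equilibria always exist and can be found in polynomial time. Beyond it they can fail to exist, and approximate solution is PPAD-complete.

The usual easy classes of games do not predict the answer. Rock-paper-scissors is zero-sum, yet every positive level of doubt makes it hard. Coordinating on one of three actions is a common-payoff game, yet it becomes hard when doubt exceeds $1/2$. Conversely, some games tolerate any amount of doubt although no lattice order makes their best responses monotone.

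Such games need a new algorithm, which we give in Section 4. It turns all agents into automata and then restores their rationality at a geometric rate. Section 5 proves hardness. The difficulty there is that small doubt puts little weight on automata, so the constants of a circuit must be supplied by rational agents whose equilibrium play we do not control.

### 1.1 Bayesian Games and Games on Networks

Rubinstein [14] proved that approximate Bayesian Nash equilibrium is PPAD-complete with two agents and a constant number of actions. There the utilities are part of the input. Here they are fixed and commonly known.

The closest classification we know is due to Papadimitriou and Peng [11], for two-action public goods games on directed networks. They determine the utility functions for which existence of a pure equilibrium is NP-complete, and prove PPAD-hardness of mixed equilibrium for the best-shot utility. Their utilities may be nonlinear in the number of contributing neighbors, so neither model contains the other. Apt, Simon and Wojtczak [1] show that coordination games on directed graphs can lack pure equilibria, and that existence is NP-complete to decide. These results concern particular families of games. To our knowledge, no earlier result classifies games with arbitrary numbers of agents and actions in this way, or locates a complexity threshold in the level of doubt.

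On the positive side, monotone iteration solves supermodular games [16], including Bayesian ones without a common prior [17]. It needs an extreme profile from which to start, and our tractable games need not have one.

Several ingredients have precedents. Our closed sets are a variant of Tercieux's $p$-best response sets [15], which are related to curb sets [2] and absorbing retracts [10]. Negative feedback is a known obstruction to fixed points in discrete networks [12], and Lemma 3 uses the balance argument for signed graphs [8]. The algorithm is reminiscent of Harsanyi's tracing procedure [9], and of the way fixed points pass between comparable monotone maps in the theory of dismantlable orders [13]. Averaging many comparators to neutralize an unreliable one goes back to [3].

## 2. NIDS OVER A FIXED GAME

Let $G$ have $n\ge2$ agents, finite action sets $A_i$ of size at most $d$, and rational utilities $u_i$. Except in examples, utilities are scaled to $[0,1]$. A *belief* of agent $i$ is a distribution $\mu\in\Delta(A_{-i})$. Functions on actions are extended linearly to measures, and $[a]$ denotes the point mass at $a$. We call $u_i(a,\cdot)$ the *payoff vector* of $a\in A_i$.

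**Standing assumption.** *$G$ has no duplicate actions: different actions of an agent have different payoff vectors.*

All other degeneracies, including ties and weakly dominated actions, are allowed.

In a *NID over $G$*, every block describes $G$. Agent $i$ has one decision $D_i$, without informational parents. In any block, $D_i$ may be replaced by an automaton that plays a fixed mixed strategy. The variable $\mathrm{Mod}[i,D_j]$ names the block that, according to $i$, is used for $D_j$. These variables do not depend on decisions and do not enter the utilities.

For every block, the input lists the distribution of $\mathrm{Mod}[i,D_i]$ and the joint distribution of $\mathrm{Mod}[i,D_{-i}]$, with rational probabilities. The joint distribution need not be a product.

The equilibrium conditions of [6] relate the best-response strategies $\Theta_i^K$ to the actually-played strategies $\Phi_i^K$. With probabilities taken in block $K$, they become

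$$\Theta_i^K\in\operatorname*{argmax}_{y\in\Delta(A_i)}\;u_i\Big(y,\ \sum_{L_{-i}}P(\mathrm{Mod}[i,D_{-i}]=L_{-i})\bigotimes_{j\ne i}\Phi_j^{L_j}\Big),\tag{1}$$

$$\Phi_i^K=P(\mathrm{Mod}[i,D_i]=K)\,\Theta_i^K+\sum_{L\neq K}P(\mathrm{Mod}[i,D_i]=L)\,\Phi_i^L.\tag{2}$$

If $D_i$ is an automaton in $K$, then $\Phi_i^K$ is its strategy. An equilibrium is *pure* if every $\Theta_i^K$ is pure. In a *$\delta$-equilibrium*, (2) holds exactly, and every action in the support of $\Theta_i^K$ is within $\delta$ of the maximum in (1).

### 2.1 Doubt

Equation (2) describes a random walk for agent $i$. At an automaton, she stops and plays its strategy. At any other block $K$, she draws $\mathrm{Mod}[i,D_i]$. If the value is $K$, she stops and plays $\Theta_i^K$. Otherwise she *self-models*, moving to the block drawn. Call the walk *rational* if it stops at a best-response strategy. A walk that is not rational either reaches an automaton or continues forever in a self loop.

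Suppose $D_i$ is a decision in $K$. Draw $\mathrm{Mod}[i,D_{-i}]$ in $K$, and start independent walks for the other agents at the blocks drawn. The *doubt* of $i$ at $K$ is the probability that at least one of these walks is not rational. The doubt of the NID is the maximum over all such $i$ and $K$.

In the baseball NID of [6], each manager thinks the other follows an expert with probability $0.7$, so the doubt is $0.7$. A NID with no doubt is trivial, since one Nash equilibrium of $G$ can be used in every block.

### 2.2 Type Networks

It is convenient to eliminate the walks. A *type network* has a finite set $T_i$ of types for each agent. Each $t\in T_i$ has a rational distribution $p_t$ on $\prod_{j\ne i}(T_j\sqcup A_j)$, where an element of $A_j$ stands for an automaton playing that action. The doubt of $t$ is the probability that some coordinate is an automaton.

A profile $x$ gives each type a mixed strategy. It induces a belief $\mu_t(x)$: draw from $p_t$, and let each type drawn independently choose an action according to $x$. In a $\delta$-equilibrium, each type $t$ uses only actions within $\delta$ of optimal against $\mu_t(x)$.

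A NID converts to a type network with the same doubt. The types are the pairs $(K,i)$ such that $D_i$ is a decision in $K$. The distribution $p_t$ is that of the outcomes of the walks, where an endless walk is treated as an automaton playing a fixed default action. Absorption probabilities solve a linear system and $n$ is fixed, so the conversion takes polynomial time. Given a $\delta$-equilibrium $x$ of the network, let $\Theta=x$, and let $\Phi_i^K$ be the distribution of the action produced by the walk from $K$. Conditioning on the first step gives (2), so this is a $\delta$-equilibrium of the NID.

Conversely, a type network converts to a NID with the same doubt and no self-modeling. For each action $a\in A_j$, create a block of automata in which $j$ plays $a$. For each $t\in T_i$, create a block of decisions in which $\mathrm{Mod}[i,D_{-i}]$ has distribution $p_t$ and all other Mod variables point to the block itself. Every $\delta$-equilibrium of this NID restricts to one of the network.

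Both conversions include the case $\delta=0$ and preserve purity. We therefore give all proofs for type networks.

## 3. TOLERANCE CONDITIONS

Suppose the hitting manager changes from holding the runner to stealing. This can move the pitching manager to a pitchout, which can move the hitting manager back to holding. A change of action has brought about its own reverse. We will show that this pattern, suitably defined, is the only source of difficulty. The definition has three steps.

First we specify which actions rational agents need. Let $X=\prod_iX_i$ with $\emptyset\ne X_i\subseteq A_i$, and let $\varepsilon\in(0,1]$. Put

$$Y_i(X,\varepsilon)=\{\mu\in\Delta(A_{-i}):\ \mu\text{ has full support and }\mu(X_{-i})>1-\varepsilon\}.$$

This set is nonempty, convex, and open in the affine hull of the simplex. We call $X$ *$\varepsilon$-closed* if, for every $i$, each action that is the unique best response to a belief in $Y_i(X,\varepsilon)$ belongs to $X_i$.

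Next we specify how best responses can change. An ordered pair $e=(a,b)$ of distinct actions of $i$ is a *switch at $\mu$* if both are best responses to $\mu$, and the payoff vector of every best response to $\mu$ is a convex combination of theirs. Its *reverse* is $\bar e=(b,a)$, and its *gain* is

$$g_e=u_i(b,\cdot)-u_i(a,\cdot).$$

The *switches of $(X,\varepsilon)$* are the switches at beliefs in the sets $Y_i(X,\varepsilon)$. Near such a belief, $b$ is the unique best response where $g_e>0$, and $a$ is the unique best response where $g_e<0$. Both signs occur, since $g_e\ne0$. Hence $a,b\in X_i$ when $X$ is $\varepsilon$-closed.

Finally we specify how one change can cause another. A switch $e=(a,b)$ of agent $j$ *promotes* a switch $f$ of agent $i\neq j$, written $e\to f$, if

$$g_f(b,c)>g_f(a,c)$$

for some action profile $c$ of the agents other than $i$ and $j$. With two agents, $c$ is empty. Note that $e\to f$ if and only if $\bar e\to\bar f$. A *reversal* is a path $e\to\cdots\to\bar e$.

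We call $X$ *$\varepsilon$-safe* if it is $\varepsilon$-closed and there is no reversal among the switches of $(X,\varepsilon)$. The *tolerance* $\tau(G)$ is the supremum of the $\varepsilon\in(0,1]$ for which an $\varepsilon$-safe set exists, and is $0$ if there are none.

**LEMMA 1.** *For $\varepsilon\in(0,1]$, an $\varepsilon$-safe set exists if and only if $\varepsilon\le\tau(G)$. The tolerance is rational, and can be computed in time polynomial in the size of the payoff table.*

*Proof.* For an action $z$ of agent $i$, let $W_z$ be the set of full-support beliefs to which it is the unique best response. For a pair $z$ of her actions, let $W_z$ be the set of full-support beliefs at which it is a switch. Define

$$\mathrm{cost}_X(z)=\inf\{1-\mu(X_{-i}):\mu\in W_z\},$$

with $\inf\emptyset=\infty$. Each $W_z$ is given by linear equations and strict linear inequalities, so costs can be computed by linear programming. The set $W_z$ meets $Y_i(X,\varepsilon)$ exactly when $\mathrm{cost}_X(z)<\varepsilon$.

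Let the cost of a reversal be the largest cost of its switches. Then $X$ is $\varepsilon$-safe exactly when $\varepsilon\le\tau_X$, where $\tau_X$ is the minimum of $1$, the costs of the actions outside $X$, and the costs of all reversals. Graph search computes $\tau_X$, and $\tau(G)=\max_X\tau_X$.

It remains to avoid trying every $X$. From each action profile $a$, build a sequence $\{a\}=X^0\subset X^1\subset\cdots\subset A$, adding at each step an outside action of least current cost. Suppose $X$ is $\varepsilon$-safe and $a\in X$, and let $X^r$ be the first $\varepsilon$-closed set in this sequence. If $s<r$ and $X^s\subseteq X$, the action added to $X^s$ is the unique best response to a belief in $Y_i(X^s,\varepsilon)\subseteq Y_i(X,\varepsilon)$, so it belongs to $X_i$. By induction $X^r\subseteq X$. The switches of $(X^r,\varepsilon)$ are then among those of $(X,\varepsilon)$, so $X^r$ is $\varepsilon$-safe. It therefore suffices to maximize over these polynomially many sets. ∎

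**THEOREM 1.** *Fix a finite game $G$ with rational utilities and no duplicate actions, and fix $\varepsilon\in(0,1]$. Consider the NIDs over $G$ with doubt at most $\varepsilon$.*

1. *If $\varepsilon\le\tau(G)$, every such NID has a pure equilibrium, and one can be found exactly in polynomial time.*
2. *If $\varepsilon>\tau(G)$, some such NID has no pure equilibrium, and there is a constant $\delta=\delta(G,\varepsilon)>0$ for which finding a $\delta$-equilibrium is PPAD-complete. Both statements hold even without self-modeling.*

Sections 4 and 5 prove the two parts. We first draw some consequences.

**COROLLARY 1.** *Let $G$ be as in Theorem 1. If $G$ has no pure Nash equilibrium, then $\tau(G)=0$. If it has a strict Nash equilibrium, then $\tau(G)>0$.*

*Proof.* The NID with a single block of decisions has no doubt, and its equilibria are those of $G$. So part 1 gives the first claim. If $a$ is a strict equilibrium and $\varepsilon$ is small, $a_i$ is the unique best response throughout $Y_i(\{a\},\varepsilon)$. Then $\{a\}$ is $\varepsilon$-closed and has no switches. ∎

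Thus the baseball game and rock-paper-scissors are hard at every positive level of doubt. A game without payoff ties tolerates some doubt exactly when it has a pure Nash equilibrium.

*Coordination.* Let two agents choose among at least three actions, each receiving $1$ if they match and $0$ otherwise. For $\varepsilon\le1/2$, a single matching profile is $\varepsilon$-safe. For $\varepsilon>1/2$, the only $\varepsilon$-closed set is $A$, and every pair of actions is a switch. With the agents alternating,

$$(1,2)\to(3,2)\to(3,1)\to(2,1)\to(2,1)$$

is a reversal. Hence $\tau(G)=1/2$.

*Beyond lattices.* In a game with ordered actions and increasing differences, upward switches promote only upward switches, so $\tau(G)=1$. There are other games of full tolerance. Consider the symmetric two-agent game with the following utilities for the row agent.

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
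| **1** | 0 | 0 | 0 | 0 |
| **2** | −1 | 4 | 2 | 3 |
| **3** | −2 | 2 | 4 | 4 |
| **4** | −5 | 0 | 0 | 5 |

Against a full-support belief, utility is strictly concave in the row number. The switches are $(1,2)$, $(3,2)$, $(3,4)$ and their reverses. The three listed have gains

$$(-1,4,2,3),\qquad(1,2,-2,-1),\qquad(-3,-2,-4,1).$$

Each gain $g$ satisfies $g(1)<g(2)>g(3)<g(4)$. So the listed switches promote only one another, and $\tau(G)=1$.

However, for each column $o$, one of these gains has entries both above and below $g(o)$. Moving probability away from $o$ can therefore trigger that switch in either direction. It follows that best responses are not monotone, with respect to stochastic dominance, in any partial orders for which the opponent has a least or a greatest action.

## 4. COMPUTING EQUILIBRIA

Fix an $\varepsilon$-safe set $X$ and write $Y_i=Y_i(X,\varepsilon)$. In this section all switches are switches of $(X,\varepsilon)$. We first order the switches, and then use the order to solve the network in stages.

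### 4.1 How Best Responses Move

Let $\beta_i(\mu)$ be the best response to $\mu$ whose payoff vector is lexicographically largest. Choose a belief $\nu_i$ with weights decreasing so quickly that expected utility under $\nu_i$ ranks the payoff vectors lexicographically. Mixing a sufficiently small positive amount of $\nu_i$ into $\mu$ makes $\beta_i(\mu)$ the unique best response. In particular, $\beta_i(\mu)\in X_i$ for $\mu\in Y_i$.

A *chain* from $a_0$ to $a_r$ is a possibly empty sequence of switches $(a_0,a_1),\dots,(a_{r-1},a_r)$ of one agent.

**LEMMA 2.** *For $\mu,\mu'\in Y_i$, there is a chain from $\beta_i(\mu)$ to $\beta_i(\mu')$ in which every switch $f$ satisfies $g_f(\mu'-\mu)>0$.*

*Proof.* Mixing the same small amount of $\nu_i$ into both beliefs multiplies their difference by a positive number. We may therefore assume that both have unique best responses.

In the affine hull of the simplex, the set $H_{ab}$ on which distinct actions $a,b$ tie is a hyperplane or is empty. Translate $\mu$ and $\mu'$ by a common vector, so that neither lies on one of these hyperplanes and the segment between them avoids every intersection of two distinct ones. The forbidden translations lie in finitely many proper affine subspaces. The translation can thus be small enough to preserve both best responses and keep the segment in $Y_i$.

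Suppose the best response changes from $a$ to $b$ at a point of the segment. There $g_{(a,b)}$ passes from negative to positive, so $g_{(a,b)}(\mu'-\mu)>0$. Any other best response $c$ at that point has $H_{ac}=H_{ab}$, so $u_i(c,\cdot)-u_i(a,\cdot)=\omega g_{(a,b)}$ for some $\omega$. Since $a$ beats $c$ just before the point and $b$ beats $c$ just after it, $0<\omega<1$. Hence $(a,b)$ is a switch, and the successive changes form the chain. ∎

Identify each switch with its reverse in the promotion graph. Number the strongly connected components of the resulting graph $1,\dots,m$, so that no arc leads to a smaller number. The number of a switch's component is its *level*. For $0\le k\le m$, write $a\sim_kb$ if there is a chain from $a$ to $b$ whose switches all have level greater than $k$. This is an equivalence relation on each $X_i$, and $\sim_m$ is equality.

**LEMMA 3.** *For each level $k$, there is a set $C_k$ containing exactly one of $f,\bar f$ for each switch $f$ of level $k$, with the following properties.*

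1. *A switch in $C_k$ promotes only switches that are in $C_k$ or have level greater than $k$.*
2. *Write $a\preceq_kb$ if there is a chain from $a$ to $b$ whose switches are in $C_k$ or have level greater than $k$. Then $\preceq_k$ partially orders the $\sim_k$-classes of each $X_j$.*

*Proof.* Fix $e$ of level $k$, and let $C_k$ be the set of level-$k$ switches reachable from $e$, including $e$. Property 1 is immediate. Because reversing all switches preserves promotion, a path in the identified graph lifts to a promotion path from either orientation of its first vertex. So $C_k$ contains at least one of $f,\bar f$. Also $f$ reaches $e$ or $\bar e$, so one of $f,\bar f$ reaches $\bar e$. If both were in $C_k$, there would be a reversal.

If $|C_k|=1$, there is at most one arc between distinct $\sim_k$-classes, and property 2 follows. Otherwise, by strong connectivity and property 1, every member of $C_k$ promotes a member of $C_k$. For an action $a$ of agent $j$, let

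$$h(a)=\sum_f\sum_cg_f(a,c),$$

where $f$ ranges over the members of $C_k$ belonging to other agents, and $c$ ranges over the profiles of the remaining agents.

A switch of level greater than $k$ promotes neither $f$ nor $\bar f$, so it leaves every term unchanged. A switch in $C_k$ promotes no $\bar f$ and some $f$, so it decreases no term and increases at least one. Thus $a\preceq_kb$ and $a\not\sim_kb$ imply $h(a)<h(b)$, which gives antisymmetry. ∎

Now take a network with $N$ types and doubt at most $\varepsilon$. Let $Q$ be the product of the denominators of all its probabilities and all utilities, and let $\eta=1/(3nQ)$. Fix rational beliefs $\mu_i^0\in Y_i$. For a mixed profile $\varphi$ supported in $X$ and a type $t\in T_i$, define the *response*

$$R_t(\varphi)=\beta_i\big((1-\eta)\mu_t(\varphi)+\eta\mu_i^0\big).$$

The bound on doubt gives $\mu_t(\varphi)(X_{-i})\ge1-\varepsilon$, so the argument of $\beta_i$ lies in $Y_i$.

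A *move along* a switch $(a,b)$ transfers some probability from $a$ to $b$ in the strategy of one type. Its level is that of the switch. A move of level $k$ is *upward* if the switch is in $C_k$, and *downward* otherwise.

**LEMMA 4.** *Let $\varphi'$ result from $\varphi$ by one move, and let $t$ be any type. If the move has level greater than $k$, then $R_t(\varphi)\sim_kR_t(\varphi')$. If it is an upward move of level $k$, then $R_t(\varphi)\preceq_kR_t(\varphi')$. For a downward move of level $k$ the inequality is reversed.*

*Proof.* Let the move be along $e=(a,b)$. If $t$ belongs to the agent who moves, its belief does not change. Otherwise its belief changes by a nonnegative combination of the vectors $[b,c]-[a,c]$. Every switch in the chain of Lemma 2 has positive gain on this combination, and so is promoted by $e$. The first two claims follow from the numbering of the levels and Lemma 3. The third follows by undoing the move. ∎

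### 4.2 Restoring Rationality

The algorithm distinguishes between what a type intends and what it plays, as equation (2) does. Each type $t\in T_i$ has an intended action $x_t\in X_i$ and plays

$$\varphi_t=r\,[x_t]+w_t+z_t.$$

Here $r\in[0,1]$ is a common degree of rationality. The nonnegative measures $w_t$ and $z_t$ on $X_i$ are a *working* automaton and a *frozen* automaton. All the $w_t$ have the same total mass $\lambda$. A state is *$k$-settled* if $x_t\sim_kR_t(\varphi)$ for every $t$.

The procedure REPAIR$(k)$ repeats the following update for as long as possible: choose a type with $x_t\not\sim_kR_t(\varphi)$, set $x_t:=R_t(\varphi)$, and change $\varphi_t$ accordingly.

**LEMMA 5.** *Suppose a $k$-settled state is altered by one move of level at least $k$ within some $w_s$. Then REPAIR$(k)$ reaches a $k$-settled state after at most $Nd$ updates. Each update is a composition of moves of level at least $k$.*

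*Proof.* By Lemma 4, a move of level greater than $k$ leaves the state $k$-settled. After an upward move of level $k$, we have $x_t\preceq_kR_t(\varphi)$ for every $t$.

While this invariant holds, an update carries mass $r$ along a chain of upward moves of level $k$ and moves of higher level. By Lemma 4 every response weakly rises in $\preceq_k$, so the invariant persists. Each update takes one intention to a strictly higher $\sim_k$-class, and there are at most $d$ classes per type. The downward case is symmetric. ∎

Start with $r=1$, $w_t=z_t=0$ and $x_t=\beta_i(\mu_i^0)$. By Lemma 2 this state is $0$-settled. If $m=0$ there are no stages to run. Otherwise let $J=\lceil d\ln(m/\eta)\rceil$, and run the following stage for $k=1,\dots,m$.

1. *Suspend rationality.* For every $t$, let $B_t$ be the $\sim_{k-1}$-class of $x_t$, and set $w_t:=r[x_t]$. Then set $r:=0$, and set $x_t:=R_t(\varphi)$ for every $t$.
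2. *Restore it.* Repeat the following $J$ times.
   - (a) For each type $s$ in turn, make $w_s$ uniform on $B_s$ using at most $2d$ moves of level at least $k$. Call REPAIR$(k)$ after each move.
   - (b) With $\lambda$ the current working mass, subtract $(\lambda/d)[x_t]$ from every $w_t$, and add $\lambda/d$ to $r$.
3. *Freeze the remainder.* Add each $w_t$ to $z_t$, and set $w_t:=0$.

The output is the profile of intentions $x$.

*Proof of Theorem 1, part 1.* Suppose stage $k$ starts in a $(k-1)$-settled state, so that $R_t(\varphi)\in B_t$ for all $t$. Step 1 leaves $\varphi$ unchanged and makes the state $k$-settled.

Step 2(a) is possible because $B_s$ is connected by switches of level at least $k$. We gather the mass of $w_s$ at the root of a spanning tree and then distribute it along the tree. By Lemma 5 the state is $k$-settled after each repair. All moves in the stage have level at least $k$, so Lemma 4 keeps $R_t(\varphi)$ in $B_t$. Hence $x_t$ stays in $B_t$ too.

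After step 2(a) we therefore have $w_t(x_t)=\lambda/|B_t|\ge\lambda/d$, whatever the repairs have done to the intentions. So step 2(b) is legal. Steps 2(b) and 3 change neither $\varphi$ nor $x$, and the stage ends in a $k$-settled state.

Each stage freezes mass at most $(1-1/d)^J\le\eta/m$. At the end, then, $r\ge1-\eta$ and $x_t=R_t(\varphi)$ for every $t$. So $x_t$ is a best response to a belief within total variation distance $(n-1)\eta+\eta$ of $\mu_t(x)$. It is thus within $2n\eta<1/Q$ of optimal against $\mu_t(x)$. Since $x$ is pure, every action's utility against $\mu_t(x)$ is a multiple of $1/Q$. Hence $x_t$ is optimal, and $x$ is an exact equilibrium.

There are $O(mJd^2N^2)$ updates, and $J$ is polynomial in the input length. All masses are multiples of $1/(d!\,d^{mJ})$, so all numbers have polynomial length. ∎

## 5. NIDS AND CIRCUITS

Now let $\varepsilon>\tau(G)$, so that every $\varepsilon$-closed set has a reversal. We build constants, then comparators, and then circuits. In this section a type *plays* an action if it chooses it with probability one. All numerical constants depend only on $G$ and $\varepsilon$.

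### 5.1 Rational Agents as Constants

A *cast* for a product set $X$ assigns to each action $a\in X_j$ a type of agent $j$, called its *proxy*. The cast is *faithful* in a profile if every proxy plays its action.

A type of agent $i$ *realizes* a rational nonnegative measure $\mu$ on $A_{-i}$ as follows. It puts probability $\mu(c)$ on the proxies for $c$ if $c\in X_{-i}$, and on the automata for $c$ otherwise. This contributes $\mu(A_{-i}\setminus X_{-i})$ to its doubt. If the cast is faithful, it contributes $\mu$ to its belief.

We do not force any particular cast to be faithful. It is enough that one from a fixed list always is.

**LEMMA 6.** *There are a network with doubt at most $\varepsilon$, a constant $\delta_0>0$, and finitely many casts in the network, each for an $\varepsilon$-closed set, such that at least one cast is faithful in every $\delta_0$-equilibrium.*

*Proof.* Create one reference type per agent, each certain that it faces the other reference types. Let $\rho_i\in\Delta(A_{-i})$ denote the joint play of the reference types other than $i$'s. Fix a rational $\varepsilon_0\in(0,\varepsilon]$. For a rational belief $\nu$, a *probe* is a type of agent $i$ that faces the reference types with probability $1-\varepsilon_0$, and automata drawn from $\nu$ otherwise. Its belief is $(1-\varepsilon_0)\rho_i+\varepsilon_0\nu$.

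Ties occur on finitely many hyperplanes. So for every value of $\rho_i$, some rational $\nu$ gives the probe a unique best response. That response wins by a fixed positive margin on a neighborhood of $\rho_i$. By compactness there are finitely many probes such that, for every $\rho_i$, one of them has a best response that wins by a uniform positive margin. Add these probes for every agent. If $\delta_0$ is below the margins, then in any $\delta_0$-equilibrium each agent has a probe that plays a pure action.

A *guess* selects a probe and an action $a_i$ for each agent. It defines a cast for $\{a\}$. There are finitely many guesses, and in every $\delta_0$-equilibrium one of them is faithful.

Enlarge the cast of each guess separately. If its current set $X$ is not $\varepsilon$-closed, some $b\notin X_i$ is the unique best response to a belief $\mu\in Y_i(X,\varepsilon)$, which we may take to be rational. Add a type realizing $\mu$ as the proxy for $b$. Its doubt is less than $\varepsilon$. If $\delta_0$ is below the margin by which $b$ wins at $\mu$, a faithful cast remains faithful. After finitely many additions, all the sets are $\varepsilon$-closed. Choose $\delta_0$ below the finitely many margins used. ∎

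The lemma remains true when further types are added, since the beliefs of its types do not change.

### 5.2 Comparators

Fix one of these casts, with set $X$. Let $e\to f$ be switches of $(X,\varepsilon)$, where $e=(a,b)$ belongs to agent $j$ and $f=(a',b')$ belongs to agent $i$. Fix $c$ with $\kappa=g_f(b,c)-g_f(a,c)>0$. For $y\in\Delta(A_j)$, put

$$v(y)=\frac{g_f(y,c)-g_f(a,c)}{\kappa}.$$

Then $v(a)=0$, $v(b)=1$ and $|v|\le2/\kappa$. For a nonempty set $S$ of types of agent $j$, let $\bar v$ be the average of $v(x_s)$ over $s\in S$.

**LEMMA 7.** *For each $S$ and each rational $\theta\in(0,1)$, one can define a type of agent $i$ with doubt at most $\varepsilon$, called a comparator, with the following property. For every $\xi>0$ there is a $\delta>0$, independent of $S$ and $\theta$, such that in any $\delta$-equilibrium in which the cast is faithful, the comparator plays $b'$ if $\bar v\ge\theta+\xi$ and plays $a'$ if $\bar v\le\theta-\xi$.*

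*Proof.* The beliefs in $Y_i(X,\varepsilon)$ at which $f$ is a switch form a nonempty, relatively open subset of a rational affine space. Choose a rational such belief $\mu$. Choose a rational $\gamma>0$ small enough that:

- every entry of $\mu$ is at least $\gamma$;
- $1-\mu(X_{-i})+\gamma\le\varepsilon$;
- at all beliefs within total variation distance $\gamma$ of $\mu$, each action whose payoff vector is not a convex combination of those of $a'$ and $b'$ trails $a'$ by a fixed positive margin.

For each $s\in S$, the comparator assigns probability $\gamma/|S|$ to facing $s$ together with automata playing $c$. With the remaining probability it realizes the nonnegative measure

$$\mu-\gamma\big((1-\theta)[a,c]+\theta[b,c]\big).$$

Its doubt is at most $\varepsilon$. If the cast is faithful, its belief $\mu'$ is within distance $\gamma$ of $\mu$. Since $g_f(\mu)=0$, we have

$$g_f(\mu')=\gamma\kappa(\bar v-\theta).$$

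Suppose $\bar v\ge\theta+\xi$. An action with payoff vector $(1-\omega)u_i(a',\cdot)+\omega u_i(b',\cdot)$, where $0\le\omega\le1$, trails $b'$ by at least $(1-\omega)\gamma\kappa\xi$. Because there are no duplicates, $\omega<1$ unless the action is $b'$. The remaining actions trail by the fixed margin. For $\delta$ below these finitely many quantities, the comparator plays $b'$. The other case is symmetric. ∎

### 5.3 The Reduction

A PURE-CIRCUIT instance consists of nodes and gates, with each node the output of exactly one gate. Cycles are allowed. A solution gives each node a value in $\{0,1,\bot\}$, subject to two kinds of constraint.

- A NOR gate has two distinct inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

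Finding a solution is PPAD-complete [4, Theorem 2.1].

*Proof of Theorem 1, part 2.* Begin with the network of Lemma 6. For each cast, fix a reversal $e_0\to e_1\to\cdots\to e_\ell=\bar e_0$ among the switches of its set. We carry out the constructions below separately for every cast, and analyze the copy whose cast is faithful.

*No pure equilibrium.* Add types $t_1,\dots,t_\ell$, and put $t_0=t_\ell$. Let $t_r$ be a comparator for $e_{r-1}\to e_r$ with $S=\{t_{r-1}\}$, whose threshold differs from the value of $v$ at every pure action. In a pure equilibrium, Lemma 7 makes each $t_r$ play one of the two actions of $e_r$. It then plays the second action of $e_r$ exactly when $t_{r-1}$ plays the second action of $e_{r-1}$. So $t_0$ plays one of the actions of $e_0$, and plays the first exactly when it plays the second. This is impossible.

*Hardness.* Let $M$ bound $|v|$ over all the promotions used. Fix an integer $q\ge\max(2,10M)$, and let $\xi=0.1/q$. Take a rational $\delta\in(0,\delta_0]$ small enough for Lemma 7 to apply to each of these promotions.

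An *$f$-bundle* consists of $q$ comparators for a common promotion $e\to f$, all reading the same set $S$. Their thresholds are evenly spaced from $0.1$ to $0.4$ in a *low* bundle, and from $0.6$ to $0.9$ in a *high* bundle. The bundle has value $0$ if all members play the first action of $f$, value $1$ if all play the second, and value $\bot$ otherwise. We may also regard it as an $\bar f$-bundle, which exchanges the values $0$ and $1$.

The thresholds are more than $2\xi$ apart. So whatever the input, all but at most one member of a bundle play an action of $f$. When the bundle is read by a later comparator, the average of $v$ over its members is therefore at least $-M/q\ge-0.1$. If its value is $0$ or $1$, the average equals that value.

For each promotion $e\to f$, we obtain three operations from $e$-bundles to $f$-bundles.

- *Copy.* A low bundle reading one bundle reproduces the values $0$ and $1$.
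- *Or.* A low bundle reads the union of two bundles. If both have value $0$, then $\bar v=0$ and the output is $0$. If either has value $1$, then $\bar v\ge0.45\geq0.4+\xi$ and the output is $1$.
- *Split.* A low bundle and a high bundle read the same bundle. Both reproduce the values $0$ and $1$. For any input, the low bundle has value $1$ if $\bar v\ge1/2$, and the high bundle has value $0$ if $\bar v<1/2$.

Copying along the whole reversal turns an $e_0$-bundle of value $0$ or $1$ into an $\bar e_0$-bundle of the same value. This is an $e_0$-bundle of the opposite value, so we have a negation. Replacing its first copy by an *or* gives a NOR gate. For a PURIFY gate, replace the first copy by a *split*, copy each output along the rest of the reversal, and negate each result once more.

Represent each node of the circuit by the final $e_0$-bundle of the gate output that produces it. The network has size linear in the circuit and doubt at most $\varepsilon$. In any $\delta$-equilibrium, the copy with a faithful cast encodes a solution. We find it by checking each of the constantly many copies.

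*Membership in PPAD.* Let $U_t(x)$ be the vector of utilities of $t$'s actions against $\mu_t(x)$. Let $F(x)_t$ be the Euclidean projection of $x_t+U_t(x)$ onto the simplex. The map $F$ on the product of simplices is computable in polynomial time, and is Lipschitz in the maximum norm with a constant depending only on $G$. For such maps, finding $x$ with $\|F(x)-x\|_\infty\le\delta'$ is in PPAD [5].

Put $y=F(x)$. By the optimality conditions for the projection, each action in the support of $y_t$ is within $2\delta'$ of optimal against $\mu_t(x)$. Also $\|U_t(y)-U_t(x)\|_\infty\le nd\delta'$. So $y$ is a $\delta$-equilibrium when $\delta'=\delta/(2+2nd)$.

Section 2.2 transfers membership to all NIDs over $G$, and transfers the two constructions to NIDs without self-modeling. ∎

## 6. CONCLUSION

We have determined, for every finite game without duplicate actions, how much doubt about rationality it can tolerate. A single efficiently computable threshold marks both the point at which pure equilibria cease to be guaranteed and the point at which solving NIDs over the game becomes PPAD-complete. Up to the threshold, conflicting beliefs, cyclic beliefs and self loops can all be handled in polynomial time. A designer can therefore check a game once, before any mental models have been written down or learned.

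The assumption on duplicates cannot simply be dropped. Let a third agent be indifferent between two actions. Let two other agents either abstain, for utility $0$, or bet on her action and choose a side of a penny. A wrong bet pays $-100$. A correct bet pays $1$, plus $1$ for winning matching pennies against a betting opponent. This game has no pure equilibrium. Yet every NID over it with doubt at most $1/2$ is solved by letting the third agent mix evenly and the others abstain. A classification of games with duplicates must therefore separate purity from tractability, and we leave it open.

Two other cases remain. With three or more agents, our hardness proof uses correlated beliefs about opponents, and requiring independence may move the threshold. The full NID language also allows sequential decisions and Mod variables that depend on earlier play, to which our theorem does not apply.
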